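# ExpBoN Menus: How Many Responses Serve Every Alignment Target?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential-noise Best-of-$n$ (ExpBoN; Liu, Wan and Gündüz, 2026) attaches noise to a pool of candidates and returns the highest noisy reward. The same pool and noise can be reused for every temperature and every weighting of $d$ rewards. We ask how many different responses can then be returned, and call this set the *menu*. Every exact sampler has expected menu size at least $S$, the Shtarkov sum of the tilted targets. For any compact convex set of weights, we show that ExpBoN becomes exact for all weights at once at a geometric rate, and that its limiting menu has expected size at most $(d+1)S$. The order $d$ is attained, and for one reward the sharp factor per response is $\pi/2$. We then determine what the best sampler can do. Its worst-case factor is $\Theta(\sqrt{d/\log d})$. If total variation error $\epsilon$ is allowed, the factor has the order of the smaller of this quantity and $\log(1/\epsilon)/\log\log(1/\epsilon)$.

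## 1 Introduction

Inference-time alignment steers a language model by selecting among its samples. Best-of-$n$ (BoN) takes the sample with the highest reward (Stiennon et al., 2020). Soft BoN adds a temperature and approaches the tilted distribution that solves KL-regularized reward maximization (Verdun et al., 2025). Liu, Wan and Gündüz (2026) showed that exponential noise makes the convergence geometric. Shin, Pang and Jun (2026) proved optimality properties of the same rule.

These guarantees concern one target, fixed in advance. Yet temperatures are tuned, and users weight several rewards differently (Ramé et al., 2023). The pool and noise of ExpBoN depend on neither choice, so one pool answers every such request, and candidates that never win can be discarded. *How many responses remain, and how few could any sampler keep?* This is the number of responses one must store or audit before the weights are known.

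The closest earlier work is on couplings and channel simulation. The large-$n$ limit of ExpBoN is the exponential race, or Poisson functional representation (Li and El Gamal, 2018). Its outputs for two targets differ with probability at most twice their total variation distance (Angel and Spinka, 2019; see also Li and Anantharam, 2021). For $m$ targets, the exponential-clock rounding argument of Buchbinder, Naor and Schwartz (2013) gives $O(S\log m)$ distinct outputs in expectation, which says nothing about a continuum of targets.

In channel simulation, a menu is a codebook determined by shared randomness. Exact simulation with non-signalling assistance needs $\lceil S\rceil$ messages (Cubitt et al., 2011). With shared randomness alone, $\lceil S\log(1/\epsilon)\rceil$ messages give error $\epsilon$, and this order is optimal for general channels (Oufkir, Fawzi and Berta, 2024). That bound diverges for exact sampling.

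Our contributions are as follows.

- We extend the geometric convergence of ExpBoN from one target to all targets simultaneously, with the same exponent.
- We show that ranging over $d$ weights produces a given response no more often than $d+1$ independent tries at its most favorable weights. For $d=1$ we find the sharp constant.
- We determine the optimal worst-case ratio of menu size to $S$, up to universal constants, jointly in $d$ and $\epsilon$.

## 2 ExpBoN with Many Rewards

Let $P$ be a distribution with full support on a finite set $\mathcal X$ of at least two responses. Let $r:\mathcal X\to\mathbb R^d$ collect $d$ rewards, and let $\Theta\subset[0,\infty)^d$ be a nonempty compact convex set of weights. The targets are
$$P_\theta(x):=\frac{P(x)e^{\langle\theta,r(x)\rangle}}{Z_\theta},\qquad Z_\theta:=\mathbb E_P\big[e^{\langle\theta,r(X)\rangle}\big],\qquad\theta\in\Theta .$$
For one reward, $\theta=1/\lambda$ is the inverse temperature.

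> **The ExpBoN Menu**
> 1. Draw $X_1,\dots,X_n$ i.i.d. from $P$ and, independently, $E_1,\dots,E_n$ i.i.d. from $\mathrm{Exp}(1)$.
> 2. Call $X_i$ a *winner at* $\theta$ if $i$ maximizes $\langle\theta,r(X_i)\rangle+E_i$.
> 3. Keep the set $\mathcal M_n$ of responses that win at some $\theta\in\Theta$.

Step 3 is one convex feasibility problem per candidate and uses no knowledge of $P$.

The *race* draws independent clocks $t_y\sim\mathrm{Exp}(1)$ for $y\in\mathcal X$. Its winners at $\theta$ minimize $t_y/P_\theta(y)$. For each fixed $\theta$, the winner is almost surely unique and has law $P_\theta$. We write $\mathcal M_\infty$ for the set of all its winners.

More generally, an *$\epsilon$-menu* is a nonempty random set $\mathcal M\subseteq\mathcal X$ such that, for every $\theta\in\Theta$, some randomized selection from $\mathcal M$ has law within total variation $\epsilon$ of $P_\theta$. Let $\mathrm{OPT}_\epsilon$ be the least expected size of an $\epsilon$-menu. Define
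$$\bar P(x):=\max_{\theta\in\Theta}P_\theta(x),\qquad \bar P(A):=\sum_{x\in A}\bar P(x),\qquad S:=\bar P(\mathcal X).$$
The number $S$ is the Shtarkov (1987) sum. A $0$-menu contains $x$ with probability at least $\bar P(x)$, so $\mathrm{OPT}_0\ge S$.

## 3 Theoretical Guarantees

We first reduce finite-$n$ ExpBoN to the race and then bound its menu. All proofs are in the appendices.

### 3.1 Uniform Exactness and Convergence

Let $R$ be the vector of coordinatewise maxima of $r$, and set
$$\rho:=\max_{\theta\in\Theta}\Big(1-\mathbb E_P\big[e^{\langle\theta,r(X)-R\rangle}\big]\Big),\qquad \delta_n:=\inf_{0<q\le1}q^{-d}\big(\rho+q(1-\rho)\big)^n .$$

**Theorem 3.1 (Uniform Exactness).** *For every $n\ge1$, ExpBoN and the race can be coupled so that, with probability at least $1-\delta_n$, they have the same winners at every $\theta\in\Theta$.*

Taking $q=1/n$ gives $\delta_n=O(n^d\rho^n)$ for fixed $\rho>0$. In comparison, Liu, Wan and Gündüz (2026) obtain $\rho^n$ for a single target. Taking $q=1/2$ shows that $n\ge2(d\log2+\log(1/\delta))/(1-\rho)$ candidates give $\delta_n\le\delta$.

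### 3.2 Menu Size

**Theorem 3.2 (Menu Bound).** *For every $x\in\mathcal X$,*
$$\bar P(x)\le\Pr(x\in\mathcal M_\infty)\le1-\big(1-\bar P(x)\big)^{d+1}.$$
*Consequently, $\mathbb E|\mathcal M_\infty|\le(d+1)S$ and $\mathbb E|\mathcal M_n|\le(d+1)S+n\delta_n$.*

The theorem also limits tuning on a fixed pool. If $\theta$ is chosen after inspecting the candidates and the noise, ExpBoN returns $x$ with probability at most $(d+1)\bar P(x)+\delta_n$.

### 3.3 Results for the Temperature Alone

For $d=1$, each $P_\theta(x)$ is unimodal in $\theta$, so the path of targets has total variation length $S-1$. Summing the pairwise coupling bound along it gives $\mathbb E|\mathcal M_\infty|\le2S-1$. The pairwise factor $2$ is optimal for general families (Angel and Spinka, 2019), but tilted families admit a smaller one.

**Theorem 3.3 (Sharp Constant).** *If $d=1$, then $\Pr(x\in\mathcal M_\infty)\le\frac\pi2\bar P(x)$ for every $x$, and no smaller constant works for all instances. In particular, $\mathbb E|\mathcal M_\infty|\le\frac\pi2S$.*

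For rewards in $[0,1]$ and $\Theta=[0,\beta]$, the path has speed $\frac12\mathbb E_{P_\theta}|r-\mathbb E_{P_\theta}r|\le\frac14$, so $S\le1+\beta/4$. The menu grows at most linearly in $\beta$, although $1/(1-\rho)$ can be of order $e^\beta$.

**Example.** Suppose that each of $d\ge2$ rewards objects to one response:
$$\mathcal X=\{1,\dots,d\},\quad P\text{ uniform},\quad r_j(y)=\mathbf 1\{y\ne j\},\quad\Theta=\Big\{\theta\ge0:\sum_j\theta_j\le d\Big\}.\tag{1}$$

**Proposition 3.4.** *In instance (1), $S\le e$ and $\mathbb E|\mathcal M_\infty|\ge d/e$.*

Thus the worst-case factor of ExpBoN has order exactly $d$.

## 4 Optimal Menus

Other samplers can keep far fewer responses than ExpBoN. Define
$$\kappa(d,\epsilon):=\min\left\{\sqrt{\frac d{\log d}},\ \frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right\},$$
where the second term is infinite at $\epsilon=0$.

**Theorem 4.1 (Optimal Menu Size).** *There are universal constants $c,C>0$ such that, for all $d\ge2$ and $0\le\epsilon\le1/20$,*
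$$c\,\kappa(d,\epsilon)\le\sup_{(\mathcal X,P,r,\Theta)}\frac{\mathrm{OPT}_\epsilon}{S}\le C\,\kappa(d,\epsilon),$$
*where the supremum is over all instances with $d$ rewards.*

Compared with the factor $\log(1/\epsilon)$ of Oufkir, Fawzi and Berta (2024), this is smaller by $\log\log(1/\epsilon)$ uniformly in the dimension, and it stays finite at $\epsilon=0$.

The proof uses the classical marriage criterion (Strassen, 1965). By max-flow min-cut, a nonempty random set is an $\epsilon$-menu if and only if
$$\Pr(\mathcal M\subseteq A)\le P_\theta(A)+\epsilon\qquad\text{for all }A\subseteq\mathcal X,\ \theta\in\Theta.\tag{2}$$
We satisfy (2) with a union of two constructions.

The first handles sets $A$ of extremely small probability. Put
$$k:=\big\lceil\sqrt{d/\log d}\,\big\rceil,\qquad g:=d/k,\qquad H:=kg^2,\qquad K:=C_1g,$$
where $C_1$ is a large universal constant. We reshape the clocks of the race by
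$$\psi_y(t):=\begin{cases}e^{-K}t,&t<k\bar P(y),\\ \max\{t,H\bar P(y)\},&t\ge k\bar P(y).\end{cases}$$
Let $\widetilde{\mathcal M}$ be the set of responses that minimize $\psi_y(t_y)/P_\theta(y)$ for some $\theta\in\Theta$. Early clocks now have so large an advantage that other responses rarely win.

**Proposition 4.2 (Reshaped Race).** *For all sufficiently large $d$, and all $x$, $A$ and $\theta$,*
$$\Pr(x\in\widetilde{\mathcal M})\le2k\bar P(x),\qquad\Pr(\widetilde{\mathcal M}\subseteq A)\le g^2e^KP_\theta(A).$$

The second construction handles the remaining sets and does not depend on $d$.

**Proposition 4.3 (Dimension-Free Covering).** *There is a universal $k_0$ such that, for every integer $k\ge k_0$, some random set $\mathcal N_k$ satisfies $\mathbb E|\mathcal N_k|\le11kS$ and*
$$\Pr(\mathcal N_k\subseteq A)\le\max\{P_\theta(A),k^{-k}\}\qquad\text{for all }A,\theta .$$

Convexity of $\Theta$ is essential. In (1), take $d$ even and replace $\Theta$ by $\{L\mathbf 1_A:|A|=d/2\}$. This gives a softened form of the subset channel of Cubitt et al. (2011). Then $S\le2$, but (2) forces $\mathrm{OPT}_0\ge d/2$ for large $L$.

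## 5 Conclusion and Future Work

ExpBoN serves all targets from a menu within a factor $d+1$ of the Shtarkov sum, using only samples and rewards. The optimal worst-case factor is $\Theta(\sqrt{d/\log d})$.

Two questions remain. First, our optimal menus require full knowledge of the targets, and we do not know whether they can be built efficiently from samples. Second, we have not found the sharp constant in Theorem 3.2 for $d\ge2$. Placing $x$ at the center of a simplex of competitors suggests $(d+1)\Gamma(1+\frac1{d+1})^{d+1}$, which equals $\pi/2$ at $d=1$.

## References

- Angel, O.; Spinka, Y. 2019. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.
- Anthony, M.; Bartlett, P. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Buchbinder, N.; Naor, J.; Schwartz, R. 2013. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*.
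- Campi, M.; Garatti, S. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19.
- Clarkson, K.; Shor, P. 1989. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.
- Cubitt, T.; Leung, D.; Matthews, W.; Winter, A. 2011. Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Trans. Inf. Theory* 57.
- Li, C. T.; Anantharam, V. 2021. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory* 67.
- Li, C. T.; El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.
- Liu, Y.; Wan, S.; Gündüz, D. 2026. ExpBoN: Exponential-noise Best-of-$n$ for efficient test-time LLM alignment. arXiv:2609.21899.
- Oufkir, A.; Fawzi, O.; Berta, M. 2024. Optimality of meta-converse for channel simulation. arXiv:2410.08140.
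- Ramé, A.; et al. 2023. Rewarded soups. *NeurIPS*.
- Shin, S.; Pang, J.; Jun, K.-S. 2026. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.
- Shtarkov, Y. 1987. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- Stiennon, N.; et al. 2020. Learning to summarize from human feedback. *NeurIPS*.
- Strassen, V. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- Verdun, C. M.; Oesterling, A.; Lakkaraju, H.; Calmon, F. 2025. Soft Best-of-$n$ sampling for model alignment. *ISIT*.

## Appendices

### A Proofs for Section 3

The first two lemmas are versions of standard facts about random convex programs (Clarkson and Shor, 1989; Campi and Garatti, 2008). We include proofs that need no nondegeneracy assumption. The *top* of a set in $\mathbb R^m$ is its lexicographically largest point.

**Lemma A.1.** *Let $\mathcal Z,C_1,\dots,C_n\subseteq\mathbb R^m$ be convex, and let $z$ be the top of $\mathcal Z\cap\bigcap_iC_i$. Then $z$ is the top of $\mathcal Z\cap\bigcap_{i\in B}C_i$ for some set $B$ of at most $m$ indices.*

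*Proof.* The convex set $\mathcal Z^>:=\{z'\in\mathcal Z:z'>_{\rm lex}z\}$ and the $C_i$ have empty intersection. By Helly's theorem, so does a subfamily of at most $m+1$ of them. It includes $\mathcal Z^>$, since every $C_i$ contains $z$. ∎

**Lemma A.2.** *Let $\mathcal Z\subseteq\mathbb R^m$ be convex, and let $\phi_y:\mathcal Z\to[0,\infty)$ be finitely many functions with convex sublevel sets. Call a positive vector $t$ feasible if $\{z:\phi_y(z)\le t_y\ \forall y\}$ is nonempty, and assume this set then has a top $z(t)$. Put $V(t):=\sum_y\phi_y(z(t))$. For i.i.d. $t_y\sim\mathrm{Exp}(1)$:*

1. *$\Pr(t\text{ feasible},\,V(t)>v)\le2^me^{-v/2}$ for all $v$.*
2. *If every $t$ is feasible, then $\mathbb Ee^{-sV(t)}\ge(1+s)^{-m}$ for all $s>0$.*

*Proof.* Let $t',t''$ have independent exponential coordinates with rates $a,a'$, and let $t^\circ=\min(t',t'')$. Let $\mathcal G$ be the event that $t'$ is feasible and $\phi_y(z(t'))\le t''_y$ for all $y$. On $\mathcal G$ we have $z(t^\circ)=z(t')$. For feasible $t'$,
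$$\Pr(\mathcal G\mid t')=e^{-a'V(t')}.$$
Given $t^\circ$, the events $\{t'_y=t^\circ_y\}$ are independent with probability $a/(a+a')$. If $t^\circ$ is feasible and these events hold on the set $B$ from Lemma A.1, then $z(t')=z(t^\circ)$ and $\mathcal G$ occurs. So, for feasible $t^\circ$,
$$\Pr(\mathcal G\mid t^\circ)\ge\big(a/(a+a')\big)^m.$$
With $a=a'=1/2$ we get
$$2^{-m}\,\mathbb E[e^{V(t^\circ)/2};t^\circ\text{ feasible}]\le\mathbb E[e^{V(t')/2};\mathcal G]\le1,$$
and Markov's inequality gives part 1. Taking $a=1$ and $a'=s$ gives part 2. ∎

#### Proof of Theorem 3.1

Let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process with i.i.d. marks $X_i\sim P$. Put $E_i:=\log(\tau_{n+1}/\tau_i)$ for all $i\ge1$. Up to reordering, $(X_i,E_i)_{i\le n}$ is an ExpBoN pool. The clocks $t_y:=P(y)\min\{\tau_i:X_i=y\}$ are i.i.d. $\mathrm{Exp}(1)$. Their race winners are the marks of the maximizers, over all $i\ge1$, of
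$$\sigma_i(\theta):=\langle\theta,r(X_i)-R\rangle+E_i.$$
For $i>n$ we have $\sigma_i\le0$ on $\Theta$. Hence all winners agree outside the event $\mathcal F$ that some $\theta\in\Theta$ satisfies $\sigma_i(\theta)\le0$ for every $i\le n$.

In random order these are $n$ i.i.d. convex constraints, and a fixed $\theta$ satisfies each with probability at most $\rho$. Keep each constraint independently with probability $q$. Let $\mathcal G$ be the event that the kept constraints are feasible in $\Theta$ and that the top of their feasible set satisfies all the discarded ones. Lemma A.1 gives $\Pr(\mathcal G)\ge q^d\Pr(\mathcal F)$. Conditioning on the kept constraints gives $\Pr(\mathcal G)\le(q+(1-q)\rho)^n$. Thus $\Pr(\mathcal F)\le\delta_n$. ∎

#### Proof of Theorem 3.2

The lower bound holds for every $0$-menu. For the upper bound, note that $x\in\mathcal M_\infty$ exactly when $t_x\le F$, where
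$$F:=\max_{\theta\in\Theta}\min_{y\ne x}t_y\frac{P_\theta(x)}{P_\theta(y)}$$
is independent of $t_x$. Apply Lemma A.2 with $\mathcal Z=\mathbb R\times\Theta$ and $\phi_y(v,\theta)=e^vP_\theta(y)/P_\theta(x)$ for $y\ne x$. Each $\log\phi_y$ is affine, and every $t$ is feasible. The top $(v^*,\theta^*)$ has $e^{v^*}=F$, so
$$F=\frac{P_{\theta^*}(x)}{1-P_{\theta^*}(x)}V\le sV,\qquad s:=\frac{\bar P(x)}{1-\bar P(x)}.\tag{3}$$
Therefore
$$\Pr(x\notin\mathcal M_\infty)=\mathbb Ee^{-F}\ge(1+s)^{-(d+1)}=(1-\bar P(x))^{d+1}.$$
Summing over $x$ bounds $\mathbb E|\mathcal M_\infty|$. Theorem 3.1 and $|\mathcal M_n|\le n$ give the finite-$n$ bound. ∎

We record some notation for later use. For fixed $x$, let $\hat\theta$ maximize $P_\theta(x)$ over $\Theta$. Put $\mu:=P_{\hat\theta}$ and $\ell_\theta(y):=\langle\theta-\hat\theta,r(y)-r(x)\rangle$. Then
$$\frac{P_\theta(y)}{P_\theta(x)}=\frac{\mu(y)e^{\ell_\theta(y)}}{\bar P(x)},\qquad\mathbb E_\mu\ell_\theta\ge0\qquad(\theta\in\Theta).\tag{4}$$
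The inequality is first-order optimality on the convex set $\Theta$, because the gradient of $\log P_\theta(x)$ at $\hat\theta$ is $r(x)-\mathbb E_\mu r$.

#### Proof of Theorem 3.3

We have $\Pr(x\in\mathcal M_\infty)=\mathbb E[1-e^{-F}]=\mathbb E\min\{F,t_x\}$. Put $a:=r-\mathbb E_\mu r$. By (4), $\ell_\theta\ge(\theta-\hat\theta)a$, so
$$\min\{F,t_x\}\le\bar P(x)F',\qquad F':=\sup_{u\in\mathbb R}\min_{y\in\mathcal X}\frac{t_ye^{-ua(y)}}{\mu(y)}.$$
If $a\equiv0$, then $\mathbb EF'=1$. Otherwise, let $\alpha_+,\alpha_-$ be the $\mu$-masses of $\{a\ge0\}$ and $\{a<0\}$, and let $a_+,a_-$ be the conditional means of $a$ on these sets. Then $\alpha_+a_++\alpha_-a_-=0$.

Fix $f>0$. Let $I_\pm$ be the set of $u$ such that $f\mu(y)e^{ua(y)}\le t_y$ for all $y$ in the corresponding set. These are independent half-lines, possibly empty. By Jensen's inequality,
$$\Pr(u\in I_\pm)\le\exp(-f\alpha_\pm e^{ua_\pm}).$$
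We can therefore couple them so that $I_\pm\subseteq\{u:f\alpha_\pm e^{ua_\pm}\le t_\pm\}$, with $t_+,t_-$ independent $\mathrm{Exp}(1)$ variables. If $F'>f$, the half-lines intersect, and a weighted geometric mean of the two inequalities gives
$$f\le(t_+/\alpha_+)^{\alpha_+}(t_-/\alpha_-)^{\alpha_-}.$$
Taking probabilities and integrating over $f$ yields
$$\mathbb EF'\le e^{h(\alpha_+)+h(\alpha_-)},\qquad h(\alpha):=\log\Gamma(1+\alpha)-\alpha\log\alpha .$$
Since $h''(\alpha)=\sum_{j\ge1}(j+\alpha)^{-2}-1/\alpha<0$, the right side is at most $e^{2h(1/2)}=\pi/2$.

For sharpness, take $\mathcal X=\{0,1,2\}$, $r(y)=y$, $P\propto(1,\eta e^{-L},e^{-2L})$, $\Theta=[0,2L]$ and $x=1$. Then $\bar P(x)=\eta/(2+\eta)$, and $F\uparrow\eta\sqrt{t_0t_2}$ as $L\to\infty$. Letting $\eta\to0$ afterwards, the ratio $\mathbb E[1-e^{-F}]/\bar P(x)$ tends to $2\Gamma(3/2)^2=\pi/2$. ∎

#### Proof of Proposition 3.4

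Here $P_\theta(y)=e^{-\theta_y}/\sum_je^{-\theta_j}$. Jensen's inequality bounds the denominator below by $d/e$, so
$$P_\theta(y)\le e^{1-\theta_y}/d.\tag{5}$$
Hence $S\le e$.

The response $x$ wins at $\theta_y=(\log(t_x/t_y))_+$, provided these weights sum to at most $d$. For $y\ne x$,
$$\mathbb E[\theta_y\mid t_x]=\int_0^\infty\Pr(t_y<t_xe^{-v}\mid t_x)\,dv\le t_x.$$
Markov's inequality gives $\Pr(x\in\mathcal M_\infty)\ge\mathbb E(1-t_x)_+=1/e$. ∎

### B Proofs for Section 4

We first bound the cost of making a linear function large at a few random points.

**Lemma B.1.** *There is a universal $c_0>0$ with the following property. Let $\mathcal V$ be a linear space of functions of dimension at most $d$ on a finite probability space with measure $\nu$. Draw $N\ge1$ i.i.d. points from $\nu$. With probability at least $1-e^{-N/256}$, every $h\in\mathcal V$ that is at least $1$ at all these points satisfies $\mathbb E_\nu|h|\ge c_0\min\{1,N/d\}$.*

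*Proof.* The sets $\{h\ge1/2\}$, $h\in\mathcal V$, have VC dimension at most $d$. By the Vapnik–Chervonenkis inequality and Sauer's lemma (Anthony and Bartlett, 1999, Chapters 3–4), the probability that one of them has empirical measure on $M\ge d$ samples at least $1/4$ away from its $\nu$-measure is at most $4(2eM/d)^de^{-M/128}$. For a universal $C_0$, this is less than $\frac12e^{-M/256}$ whenever $M\ge C_0d$.

Put $J:=\lceil C_0d/N\rceil$. Call a block of $N$ points *cheap* if some $h\in\mathcal V$ is at least $1$ on it and has $\mathbb E_\nu|h|\le1/(10J)$. Suppose a random block is cheap with probability $p>e^{-N/256}$.

Draw $J$ independent blocks, each conditioned to be cheap. Choose a witness $h_j$ as a function of block $j$, and set $h:=\sum_jh_j$. Then $\nu(h\ge1/2)\le1/5$.

A conditioned block is exchangeable and has KL divergence $\log(1/p)$ from $\nu^N$. Each of its points therefore has divergence at most $1/256$ from $\nu$, and total variation distance at most $1/20$ by Pinsker's inequality. The function $h-h_j$ is independent of block $j$, and $\nu(|h-h_j|>1/2)\le1/5$. So each point has $h<1/2$ with probability at most $1/4$. With probability at least $1/2$, at least half of the $JN$ points then have $h\ge1/2$.

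Removing the conditioning, a deviation above $1/4$ occurs with probability at least $p^J/2>\frac12e^{-JN/256}$. This contradicts the first paragraph. Hence $p\le e^{-N/256}$, and $c_0=1/(10(C_0+1))$ works. ∎

#### Proof of Proposition 4.2

Take $C_1:=100/c_0$. Each $\psi_y$ is nondecreasing and right-continuous, with $e^{-K}t\le\psi_y(t)\le g^2t$.

Put $\xi:=g^2e^K$. A reshaped winner $y$ at $\theta$ satisfies $t_y/P_\theta(y)\le\xi\min_{z\ne y}t_z/P_\theta(z)$. This event has probability
$$\frac{\xi P_\theta(y)}{\xi P_\theta(y)+1-P_\theta(y)}\le\xi P_\theta(y).$$
Summing over $y\in A$ proves the second claim.

For the first claim we may assume $\bar P(x)\le1/2$. We use the notation of (3) and (4).

*Step 1: reduction to a feasibility event.* Suppose $x$ is a reshaped winner at $\theta$ and $t_x\ge k\bar P(x)$. Then $t_x\le g^2F$, and
$$H\mu(y)e^{\ell_\theta(y)}\le\psi_y(t_y)\qquad\text{for all }y\ne x.\tag{6}$$
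Let $\mathcal F$ be the event that (6) has a solution $\theta\in\Theta$. The pair $(F,\mathcal F)$ is independent of $t_x$. By (3) and Lemma A.2(1), $\mathbb EF^2=O(d^2\bar P(x)^2)$. Cauchy–Schwarz gives
$$\Pr(x\in\widetilde{\mathcal M})\le k\bar P(x)+g^2\,\mathbb E[F;\mathcal F]\le\Big(k+O(d^3)\sqrt{\Pr(\mathcal F)}\Big)\bar P(x).$$
It suffices to prove $\Pr(\mathcal F)\le e^{-\Omega(k)}$.

*Step 2: the top solution has small norm.* Define
$$b(y):=\frac{\bar P(y)}{\mu(y)}\ge1,\qquad W_s:=\{y\ne x:b(y)\ge s\},\qquad\gamma:=\max_{1\le s\le g^2}\sqrt s\,\mu(W_s).$$
Taking $s=1$ shows that $\gamma\ge1/2$. Constraint (6) reads $\phi_y(\theta)\le t_y$, where
$$\phi_y(\theta):=\min\{t\ge0:\psi_y(t)\ge H\mu(y)e^{\ell_\theta(y)}\}$$
has closed convex sublevel sets. By Lemma A.2(1), outside an event of probability $2^de^{-2d}\le e^{-d}$, either $\mathcal F$ fails or the top solution $\theta$ satisfies $\sum_{y\ne x}\phi_y(\theta)\le4d$. Assume the latter, and write $\ell=\ell_\theta$.

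From the definition of $\psi_y$, we always have $\phi_y/\mu(y)\ge ke^{\ell(y)}$, and $\phi_y/\mu(y)=He^{\ell(y)}$ when $e^{\ell(y)}>b(y)$. It follows that
$$\ell(y)_+\le\log\min\{b(y),g^2\}+\frac{\phi_y}{d\,\mu(y)}.$$
Indeed, this is immediate if $e^\ell\le\min\{b,g^2\}$. If $e^\ell>b$, use $He^\ell\ge d\ell$. If $e^\ell>g^2$, use $ke^\ell\ge de^{\ell/2}\ge d\ell$.

Since $\ell(x)=0$, summing against $\mu$ gives
$$\mathbb E_\mu\ell_+\le\int_1^{g^2}\mu(W_s)\frac{ds}s+4\le2\gamma+4\le10\gamma.$$
By (4), $\mathbb E_\mu\ell\ge0$, and therefore
$$\mathbb E_\mu|\ell|\le20\gamma.\tag{7}$$

*Step 3: every solution has large norm.* Let $s$ attain $\gamma$, and put $I:=\{y\in W_s:t_y<ks\mu(y)\}$. For $y\in I$ we have $t_y<k\bar P(y)$. Since $ks\le H$, constraint (6) forces $\ell_\theta(y)\le-K$.

The set $I$ is distributed as the set of values of $N$ i.i.d. draws from $\nu:=\mu(\cdot\mid W_s)$, where $N$ is Poisson with mean $k\gamma\sqrt s\ge k/2$. By a Chernoff bound, $N$ is at least half its mean except with probability $e^{-k/16}$. Apply Lemma B.1 to the span of the functions $r_j-r_j(x)$, which contains every $-\ell_\theta/K$. Except with a further probability $e^{-k/1024}$, every solution of (6) satisfies
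$$\mathbb E_\mu|\ell_\theta|\ge\frac\gamma{\sqrt s}\,c_0K\min\Big\{1,\frac{\gamma\sqrt s}{2g}\Big\}\ge\frac{c_0K\gamma}{4g}=25\gamma.$$
Here we used $\sqrt s\le g$ and $\gamma\ge1/2$. This contradicts (7), so $\Pr(\mathcal F)\le e^{-d}+e^{-k/16}+e^{-k/1024}$. ∎

#### Proof of Proposition 4.3

Call $B\subseteq\mathcal X$ *critical* if $\bar P(B)\le k$ and $P_{\theta_B}(B^c)\le e^{-k/2}$ for some $\theta_B\in\Theta$, which we fix. By data processing, every distribution $Q$ satisfies
$$Q(B^c)\le\frac2k\big(D_{\rm KL}(Q\Vert P_{\theta_B})+1\big).\tag{8}$$

We claim that some random set of at most $5S$ points misses each critical set with probability at most $k^{-1/2}$. By the minimax theorem, it suffices to achieve this on average over an arbitrary distribution $\omega$ on critical sets.

*Step 1: groups.* A *group* $G$ is a nonempty collection of sets in the support of $\omega$. Write $\mathbb E_G$ for the average over $B\sim\omega(\cdot\mid G)$, and define
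$$\theta_G:=\mathbb E_G\theta_B\in\Theta,\qquad J_G:=\mathbb E_G\log Z_{\theta_B}-\log Z_{\theta_G},\qquad\Delta(y,\theta):=\log\frac{\bar P(y)}{P_\theta(y)}\ge0.$$
The exponential form of the targets gives, for every $y$,
$$\mathbb E_G\Delta(y,\theta_B)=\Delta(y,\theta_G)+J_G,\qquad J_G=\mathbb E_GD_{\rm KL}(P_{\theta_G}\Vert P_{\theta_B}).\tag{9}$$
Put $L:=\log(4k)$ and $U_G:=\{y:\Delta(y,\theta_G)\le L\}$. We use two facts.

(a) *If $J_G\le k/8-1$, then $\bar P(U_G)\ge1/2$.* By (8) and (9), some $B\in G$ has $P_{\theta_G}(B^c)\le1/4$. Also $P_{\theta_G}(B\setminus U_G)\le e^{-L}\bar P(B)\le1/4$. Thus $\bar P(U_G)\ge P_{\theta_G}(U_G)\ge1/2$.

(b) *If disjoint groups $G_i$ have a common point $y\in\bigcap_iU_{G_i}$, their union $G$ has $J_G\le\max_iJ_{G_i}+L$.* Indeed, (9) gives $J_G\le\mathbb E_G\Delta(y,\theta_B)\le\max_i(J_{G_i}+L)$.

*Step 2: merging.* Start from singleton groups, which have $J=0$. By (a), a point drawn from $\bar P/S$ lies in each $U_{\{B\}}$ with probability at least $1/(2S)$. Some point therefore covers at least that fraction of the remaining $\omega$-mass. Merge the singletons it covers, and repeat. After at most $\lceil2S\log k\rceil\le3S\log k$ steps, the leftover mass is at most $1/k$, and we discard it. Every group formed has $J\le L$.

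Next, take a maximal matching among groups whose sets $U_G$ intersect, and merge the matched pairs. The unmatched groups have disjoint sets $U_G$, so by (a) there are at most $2S$ of them. One round thus reduces $M$ groups to at most $M/2+S$, and by (b) it raises the largest $J$ by at most $L$. After $T:=\lceil\log_2\log k\rceil$ rounds, at most $5S$ groups remain, all with $J\le(T+1)L$. For large $k$, the hypothesis of (a) holds throughout.

Draw one point from $P_{\theta_G}$ for each remaining group. By (8) and (9), the $\omega$-average probability of a miss is at most
$$\frac1k+\frac2k\big((T+1)L+1\big)\le k^{-1/2}$$
for large $k$. This proves the claim.

*Step 3: the construction.* Let $\mathcal N_k$ be the union of $2k$ independent copies of the set in the claim and one further independent set, which includes each $y$ independently with probability $1-e^{-k\bar P(y)}$. Then $\mathbb E|\mathcal N_k|\le11kS$.

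Fix $A$ and $\theta$, and put $B:=A^c$ and $j:=-\log P_\theta(A)$. The further set misses $B$ with probability $e^{-k\bar P(B)}$.

- If $j\le k/2$, then $k\bar P(B)\ge k(1-e^{-j})\ge j$, so this probability is at most $P_\theta(A)$.
- If $\bar P(B)>k$, it is at most $e^{-k^2}\le k^{-k}$.
- Otherwise $B$ is critical, and all $2k$ copies miss it with probability at most $k^{-k}$. ∎

#### Proof of Theorem 4.1

*Upper bound in $\epsilon$.* For $\epsilon>0$, take the least integer $k'\ge k_0$ with $(k')^{-k'}\le\epsilon$. Then $k'=O(\log(1/\epsilon)/\log\log(1/\epsilon))$. Add one fixed response to $\mathcal N_{k'}$ to make it nonempty. By (2), the result is an $\epsilon$-menu of expected size $O(k'S)$.

*Upper bound in $d$.* Theorem 3.2 covers bounded $d$, so let $d$ be large. The number $\xi=g^2e^K$ satisfies $\log\xi=O(\sqrt{d\log d})$. We can therefore choose $k'=O(\sqrt{d/\log d})$ with $k'\ge k_0$ and $(k')^{-k'}\le\xi^{-2}$. Let $\mathcal M$ be the union of $\mathcal N_{k'}$ and two independent copies of $\widetilde{\mathcal M}$.

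If $P_\theta(A)\ge\xi^{-2}$, Proposition 4.3 gives $\Pr(\mathcal M\subseteq A)\le P_\theta(A)$. Otherwise, Proposition 4.2 gives
$$\Pr(\mathcal M\subseteq A)\le\xi^2P_\theta(A)^2\le P_\theta(A).$$
By (2), $\mathcal M$ is a $0$-menu. Its expected size is at most $(11k'+4k)S=O(\sqrt{d/\log d})\,S$.

*Lower bound.* If $\kappa(d,\epsilon)$ is bounded, a singleton $\Theta$ gives ratio $1$, which suffices. Otherwise, choose a large integer $l$ of order $\kappa(d,\epsilon)$ such that
$$m:=\lceil4l^2\log l\rceil\le d,\qquad\epsilon\le l^{-4l}.$$
Use instance (1) in dimension $m$, padded with zero rewards and weights. It has $S\le e$.

For $|A|=l$, the weights $\theta=(m/l)\mathbf 1_A$ are admissible, and (5) gives $P_\theta(A)\le e^{1-m/l}\le e\,l^{-4l}$. Since $m\le l^3$, criterion (2) shows that every $\epsilon$-menu satisfies
$$\Pr(|\mathcal M|\le l)\le\binom ml(e+1)\,l^{-4l}\le(e+1)\,l^{-l}\le\frac12.$$
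Hence $\mathrm{OPT}_\epsilon/S\ge l/(2e)$. ∎
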